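\documentclass[12pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[Dimension monotonicity for arbitrary shape and covariance]{Dimension monotonicity for complex Wishart matrices of arbitrary shape and covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 60B20; Secondary 15B52, 60E15}
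\keywords{Complex Gaussian matrices, average singular value, Marchenko--Pastur law, complete monotonicity, stochastic orders}

\begin{abstract}
Let $\Sigma$ be a positive definite $p\times p$ matrix and let $X_d$ be an $nd\times pd$ matrix with independent centered complex Gaussian rows of covariance $\Sigma\otimes I_d/d$.
Write $\alpha_d(f)$ for the expected average of $f$ over the eigenvalues of $X_dX_d^*$.
For $n=p=1$ and $f(x)=\sqrt x$, Bandeira, Kennedy, and Singer conjectured that this sequence decreases, and their conjecture was recently proved by means of Laguerre polynomials.
We show that for every $n$, $p$, and $\Sigma$, and every continuous operator concave $f$ on $[0,\infty)$, the difference between $\alpha_d(f)$ and its Marchenko--Pastur limit is completely monotone in $d$.
In particular, the average singular value and the mutual information per antenna decrease strictly, and their limits are lower bounds in every dimension.
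We also compare entire mean spectral distributions, allowing a mean matrix supported on the top eigenspace of $\Sigma$.
A $C^4$ function of polynomial growth satisfies $\alpha_d(f)\ge\alpha_{kd}(f)$ for all such models and all $d,k$ if and only if $(xf')'''\ge0$.
The first result comes from an exact factorization of the error in the Marchenko--Pastur equation, and the second from a maximum principle for hook Schur polynomials.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Spectral averages of a complex Gaussian matrix}

Fix integers $n,p\ge1$, a positive definite matrix $\Sigma\in\mathbb C^{p\times p}$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$, and a matrix $M\in\mathbb C^{n\times p}$.
For $d\ge1$, let $G_d$ be an $nd\times pd$ matrix of independent standard complex Gaussian variables, and put
\begin{equation}
X_d:=M\otimes I_d+\frac1{\sqrt d}\,G_d(\Sigma^{1/2}\otimes I_d),
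\qquad W_d:=X_dX_d^*.
\label{eq:model}
\end{equation}
Increasing $d$ enlarges the matrix and preserves its aspect ratio and the shape of its population spectrum.
We study
\begin{equation}
\alpha_d(f):=\frac1{nd}\,\E\tr f(W_d)=\int f\,\dd\mu_d,
\label{eq:alpha}
\end{equation}
where $\tr$ is the unnormalized trace and $\mu_d$ is the mean spectral distribution of $W_d$.
The moments of $\mu_d$ converge to those of a compactly supported law $\mu_\infty$ \cite{Voi}, so $\alpha_d(f)\to\alpha_\infty(f):=\int f\,\dd\mu_\infty$ for continuous $f$ of polynomial growth.
When $M=0$, the limit is the Marchenko--Pastur law associated with $n$ and $\Sigma$ \cite{MP}.
In applications, $\alpha_\infty(f)$ is the usual deterministic approximation to $\alpha_1(f)$.

The simplest case is $n=p=1$, $\Sigma=1$, $M=0$, and $f(x)=\sqrt x$.
Then \eqref{eq:alpha} is the average singular value $\alpha_{\mathbb C}(d)$ of a normalized square Gaussian matrix, and its limit is $8/(3\pi)$.
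Bandeira, Kennedy, and Singer conjectured that $\alpha_{\mathbb C}(d)$ decreases \cite[Conjecture~8]{BKS}.
Hutn\'{\i}k proved this \cite{HutI}, and Abreu and Patil found sharp bounds for the decrement \cite{AP}.
The known proofs use identities for Laguerre polynomials that require identically distributed entries.
They leave open whether the monotonicity belongs to this one ensemble or is a general feature of the Marchenko--Pastur approximation.
We show that it holds for every shape and every covariance $\Sigma$.

\subsection{Complete monotonicity in the dimension}

A function $f$ on $[0,\infty)$ is operator concave if $A\mapsto f(A)$ is concave, in the semidefinite order, on positive semidefinite matrices of every size.
Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $M=0$, let $n,p,\Sigma$ be arbitrary, and let $f:[0,\infty)\to\mathbb R$ be continuous and operator concave.
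There is a positive measure $\eta$ on $(0,\infty)$, independent of $d$, such that
\begin{equation}
\alpha_d(f)-\alpha_\infty(f)=\int_0^\infty e^{-sd}\,\eta(\dd s)
\qquad\text{for every integer }d\ge1.
\label{eq:main}
\end{equation}
The measure $\eta$ is nonzero unless $f$ is a polynomial of degree at most two.
\end{theorem}

The standard examples of operator concave functions \cite[Chapter~V]{Bha} include
\begin{equation}
x^a\ \ (0<a<1),\qquad -x^a\ \ (1<a<2),\qquad -x\log x,\qquad \log\Bigl(1+\frac x\tau\Bigr),\qquad \frac x{x+\tau},
\label{eq:examples}
\end{equation}
where $\tau>0$.
They give the moments of the singular values of order less than four, the entropy, the mutual information, and the effective degrees of freedom of ridge regression.
Set $\Delta_d(f):=\alpha_d(f)-\alpha_{d+1}(f)$.

\begin{corollary}
\label{cor:main}
Let $M=0$ and let $f$ be one of the functions in \eqref{eq:examples}.
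For all $n,p,\Sigma$ and every $d\ge1$,
\begin{equation*}
\alpha_d(f)>\alpha_{d+1}(f)>\alpha_\infty(f),
\qquad
\sum_{j=0}^m(-1)^j\binom mj\Delta_{d+j}(f)>0\quad(m\ge0).
\end{equation*}
\end{corollary}

\subsection{An exact formula for the Marchenko--Pastur error}

The following identity takes the place of the three-term recurrence used in \cite{AP,BD,HutI}.
Fix $\tau>0$.
On $\mathbb C\setminus(-\infty,0]$, with principal logarithms, set
\begin{equation}
\phi(z):=\tau z+\sum_{j=1}^p\log(1+\lambda_jz)-n\log z,
\qquad
\vartheta(z):=z\phi'(z)=\tau z+\sum_{j=1}^p\frac{\lambda_jz}{1+\lambda_jz}-n.
\label{eq:phi}
\end{equation}
Suppose that $\Sigma$ has $q$ distinct eigenvalues.
The poles of the rational function $\vartheta$ cut the real line into $q+1$ intervals.
On each of them $\vartheta'>0$, and $\vartheta$ runs from $-\infty$ to $+\infty$.
Since $\vartheta(0)<0$, the zeros of $\vartheta$ are one positive number $z_0$ and $q$ negative numbers $c_1,\dots,c_q$, all simple.
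For $M=0$, the equation $\vartheta(z_0)=0$ is the Marchenko--Pastur equation:
\begin{equation}
z_0=n\int\frac{\mu_\infty(\dd x)}{x+\tau}.
\label{eq:MP}
\end{equation}
The remaining zeros determine its error in finite dimensions.
Note that $e^{d\phi(w)}$ is $e^{d\tau w}$ times a Laurent polynomial in $w$.

\begin{proposition}
\label{prop:identity}
Let $M=0$ and put $\gamma_j:=c_j(c_j-z_0)/\vartheta'(c_j)>0$.
For every $d\ge1$,
\begin{equation}
z_0-\frac1d\,\E\tr(\tau+W_d)^{-1}
=\sum_{j=1}^q\gamma_j
\left(\int_0^\infty\frac{e^{-d\phi(z)}}{(z-c_j)^2}\,\dd z\right)
\left(\Res_{w=0}\frac{\phi'(w)e^{d\phi(w)}}{w-c_j}\right).
\label{eq:identity}
\end{equation}
\end{proposition}

On the right side, the dimension appears only in the two exponents.

\subsection{Comparison of the whole spectrum}

Operator concave functions are analytic on $(0,\infty)$.
When one dimension divides the other, we can treat functions that are not analytic, allow a nonzero mean, and identify the class of test functions exactly.
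We assume that
\begin{equation}
M\Sigma=\lambda_1M.
\label{eq:mean}
\end{equation}
This covers $M=0$ with any $\Sigma$, and any $M$ with $\Sigma$ a multiple of the identity.

\begin{theorem}
\label{thm:order}
Let $f$ be continuous on $[0,\infty)$, of class $C^4$ on $(0,\infty)$, and of polynomial growth.
The following are equivalent.
\begin{enumerate}
\item[(i)] $(xf'(x))'''\ge0$ for all $x>0$.
\item[(ii)] For all $n,p,\Sigma,M$ satisfying \eqref{eq:mean}, and all integers $d,k\ge1$,
\begin{equation*}
\alpha_d(f)\ge\alpha_{kd}(f)\ge\alpha_\infty(f).
\end{equation*}
\end{enumerate}
\end{theorem}

Condition (i) holds for the first four families in \eqref{eq:examples}, for $x^a$ with $a\ge2$, and for tail statistics such as $(x-t)_+^5$.
We do not know whether it implies $\alpha_d(f)\ge\alpha_{d+1}(f)$ for $d\ge2$.

\subsection{Applications to the little Grothendieck problem and to fading channels}

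In the rank constrained little Grothendieck problem, the variables are $n\times p$ matrices with orthonormal rows, where $n\le p$.
The complex version of the rounding algorithm in \cite[Section~5]{BKS} has approximation ratio $\alpha_{\mathbb C}(n,p)^2$.
Here $\alpha_{\mathbb C}(n,p)$ is the expected average singular value of an $n\times p$ complex Gaussian matrix with entries of variance $1/p$.
Taking $\Sigma=I_p/p$ in Corollary~\ref{cor:main} shows that $\alpha_{\mathbb C}(nd,pd)$ decreases strictly in $d$.
With $y=n/p$ and $y_\pm=(1\pm\sqrt y)^2$, it also gives
\begin{equation*}
\alpha_{\mathbb C}(n,p)>\int_{y_-}^{y_+}\frac{\sqrt{(y_+-x)(x-y_-)}}{2\pi y\sqrt x}\,\dd x.
\end{equation*}
The right side is the limit of $\alpha_{\mathbb C}(nd,pd)$, so it is the best lower bound that depends only on the aspect ratio.

For $M=0$ and $f(x)=\log(1+x/\tau)$, the number $\alpha_d(f)$ is the ergodic mutual information per receive antenna of a Rayleigh channel with transmit correlation $\Sigma\otimes I_d$ and noise level $\tau$.
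Its large system approximation has error $O(d^{-2})$ \cite{HKLNP}.
By Corollary~\ref{cor:main}, that approximation is always an underestimate, and the true value decreases to it.

\subsection{Related work}

Hutn\'{\i}k's first proof of the conjecture built on a recurrence of Abreu \cite{Abr}.
Baslingker and Dan \cite{BD} and Hutn\'{\i}k \cite{HutI} then treated all powers $x^a$, using the moment recurrence of Cunden, Mezzadri, O'Connell, and Simm \cite{CMOS}.
These results concern identity covariance and a fixed difference between the numbers of columns and rows, whereas \eqref{eq:model} fixes their ratio.
The two settings meet in the square case.
There, \cite{BD,HutI} also compare consecutive dimensions for $a>2$, which our theorems do not.
Hutn\'{\i}k settled the real half of the conjecture in \cite{HutII}.

The closest precedent for Theorem~\ref{thm:order} is due to Hein\"avaara \cite{Hei}, who showed that classical convolution dominates free convolution exactly on functions with nonnegative fourth derivative.
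Kumar and Meka proved a finite dimensional inequality that implies this domination \cite{KM}.

Several of our tools are borrowed.
Lemma~\ref{lem:sinr} is a formula of Gao, Smith, and Clark \cite{GSC}.
Steepest descent for phase functions like \eqref{eq:phi} is standard in the asymptotic theory of Wishart matrices \cite{BBP}; we use it at fixed $d$.
Interpolation between a Gaussian matrix and its enlargement is central to the work of Bandeira, Boedihardjo, and van Handel \cite{BBvH}, who bound the size of the difference.
Comparing two diffusions through an invariant cone of functions is a classical method, used for example in \cite{CFG}.

\subsection{Outline of the paper}

Section~\ref{sec:resolvent} proves Proposition~\ref{prop:identity}.
Section~\ref{sec:main} turns \eqref{eq:identity} into a Laplace transform and deduces Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.
Section~\ref{sec:order}, which can be read independently, proves Theorem~\ref{thm:order}.
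Section~\ref{sec:limits} shows that Theorem~\ref{thm:main} fails for nonzero means and for real matrices.

\section{The expected resolvent: residue formula and factorization}
\label{sec:resolvent}

In this section and the next, $M=0$.
We write
\begin{equation*}
N:=nd,\qquad \ell(z):=\phi(z)+n\log z,\qquad \cE=\cE(z,w):=e^{d(\phi(w)-\phi(z))},
\end{equation*}
and $m_d:=d^{-1}\E\tr(\tau+W_d)^{-1}$.
The function $e^{d\ell(w)}=\sum_{m\ge0}a_mw^m$ is entire, and $a_0=1$.
For $z>0$, expanding in powers of $w/z$ gives
\begin{equation}
\Res_{w=0}\frac{\cE}{z-w}=e^{-d\ell(z)}\sum_{m<N}a_mz^m,
\qquad
\Res_{w=0}\frac{\cE}{(z-w)^2}=e^{-d\ell(z)}\sum_{m<N}(N-m)a_mz^{m-1}.
\label{eq:residues}
\end{equation}
Both expressions decay exponentially as $z\to\infty$.

\subsection{The law of a quadratic form}

We include a short proof of the formula from \cite{GSC}.

\begin{lemma}
\label{lem:sinr}
Let $A:=d(\tau+W_d)$, and let $g\in\mathbb C^N$ be an independent standard complex Gaussian vector.
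Then $\mathbb P(g^*A^{-1}g>z)=\Res_{w=0}\cE/(z-w)$ for $z>0$.
Consequently,
\begin{equation}
m_d=\int_0^\infty\Res_{w=0}\frac{\cE}{z-w}\,\dd z.
\label{eq:md}
\end{equation}
\end{lemma}

\begin{proof}
The vector $v=A^{-1/2}g$ has density $\pi^{-N}\E[\det A\,e^{-v^*Av}]$.
This density is radial, because the law of $A$ is invariant under unitary conjugation.
Hence $g^*A^{-1}g=|v|^2$ has density
\begin{equation*}
\varrho(z)=\frac{z^{N-1}}{(N-1)!}\,\E\bigl[\det A\;e^{-zA_{11}}\bigr].
\end{equation*}
We may take $A=d\tau+YY^*$, where $Y$ has independent Gaussian entries and has $d$ columns of variance $\lambda_j$ for each $j$.
The weight $e^{-zA_{11}}$ has expectation $e^{-d\ell(z)}$.
After normalization, it changes the variances in the first row to $\lambda_j/(1+\lambda_jz)$ and has no other effect.

For independent centered entries with variances $v_{ib}$, the Cauchy--Binet formula gives
\begin{equation*}
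\E\det(d\tau+YY^*)=[w_1\cdots w_N]\;e^{d\tau\sum_iw_i}\prod_b\Bigl(1+\sum_iv_{ib}w_i\Bigr),
\end{equation*}
since both sides are the same weighted sum over partial matchings of rows with columns.
Here the brackets denote extraction of a coefficient.
In our case the generating function depends only on $w_1$ and $w=w_2+\dots+w_N$, so the coefficient equals
\begin{equation*}
(N-1)!\,[w^{N-1}]\;e^{d\ell(w)}\,d\,\Bigl(\tau+\sum_{j=1}^p\frac{\lambda_j}{(1+\lambda_jz)(1+\lambda_jw)}\Bigr).
\end{equation*}
The last factor is $(\vartheta(z)-\vartheta(w))/(z-w)$.
Therefore
\begin{equation*}
\varrho(z)=\frac dz\Res_{w=0}\cE\,\frac{\vartheta(z)-\vartheta(w)}{z-w}
=-\Res_{w=0}\left\{\partial_z\frac{\cE}{z-w}+\frac1z\,\partial_w\frac{w\cE}{z-w}\right\}.
\end{equation*}
A derivative in $w$ has no residue, so integration from $z$ to $\infty$ proves the first assertion.
Since $\E\,g^*A^{-1}g=\E\tr A^{-1}=m_d$, formula \eqref{eq:md} follows.
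\end{proof}

\subsection{Proof of Proposition~\protect\ref{prop:identity}}

Consider the rational function
\begin{equation*}
V(z):=\frac{z-z_0}{\phi'(z)}=\frac{z(z-z_0)}{\vartheta(z)}
=\frac z\tau+\mathrm{const}+\sum_{j=1}^q\frac{\gamma_j}{z-c_j}.
\end{equation*}
It has no poles on $[0,\infty)$, and $V(z)\sim z_0z/n$ as $z\to0$.
Its partial fraction expansion gives
\begin{align*}
\partial_z\frac{V(z)}{(z-w)^2}+\partial_w\frac{V(w)}{(z-w)^2}
&=\frac1{(z-w)^2}\left(V'(z)+V'(w)-2\,\frac{V(z)-V(w)}{z-w}\right)\\
&=-\sum_{j=1}^q\frac{\gamma_j}{(z-c_j)^2(w-c_j)^2}.
\end{align*}
Also $V(z)\phi'(z)-V(w)\phi'(w)=z-w$.
Together these identities yield
\begin{equation}
\partial_z\frac{V(z)\cE}{(z-w)^2}+\partial_w\frac{V(w)\cE}{(z-w)^2}
=-d\,\frac{\cE}{z-w}-\sum_{j=1}^q\frac{\gamma_j\,\cE}{(z-c_j)^2(w-c_j)^2}.
\label{eq:divergence}
\end{equation}

Take the residue at $w=0$ and integrate over $z\in(0,\infty)$.
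The second term on the left disappears.
By \eqref{eq:residues}, the first term contributes only its boundary value at zero:
\begin{equation*}
-\lim_{z\to0}V(z)\Res_{w=0}\frac{\cE}{(z-w)^2}=-\frac{z_0}{n}\,N=-d\,z_0.
\end{equation*}
Using \eqref{eq:md} on the right side of \eqref{eq:divergence}, we obtain
\begin{equation*}
d\,(z_0-m_d)=\sum_{j=1}^q\gamma_j\left(\int_0^\infty\frac{e^{-d\phi(z)}}{(z-c_j)^2}\,\dd z\right)\Res_{w=0}\frac{e^{d\phi(w)}}{(w-c_j)^2}.
\end{equation*}
The derivative of $e^{d\phi(w)}/(w-c_j)$ has no residue, so the last residue is $d$ times the one in \eqref{eq:identity}.
This proves the proposition.
\qed

\section{Proof of Theorem~\protect\ref{thm:main} and Corollary~\protect\ref{cor:main}}
\label{sec:main}

The function $\phi$ attains its minimum over $(0,\infty)$ at $z_0$.
We express the residues in \eqref{eq:identity} as positive integrals along a curve on which $\phi$ is real and smaller than $\phi(z_0)$.
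The product in \eqref{eq:identity} is then a Laplace transform in $d$.

\subsection{A curve of constant phase}

\begin{lemma}
\label{lem:curve}
There is a smooth curve $w(\theta)=R(\theta)e^{i\theta}$, $|\theta|<\pi$, independent of $d$, such that $w(0)=z_0$, the function $b(\theta):=\phi(z_0)-\phi(w(\theta))$ is real, and $b'>0$ on $(0,\pi)$.
For every $j$ and every $d\ge1$,
\begin{equation}
\Res_{w=0}\frac{\phi'(w)e^{d\phi(w)}}{w-c_j}
=\frac1\pi\int_0^\pi e^{d\phi(w(\theta))}\,\frac{\Imag w(\theta)}{|w(\theta)-c_j|^2}\,b'(\theta)\,\dd\theta.
\label{eq:curve}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $\Imag\vartheta(w)>0$ whenever $\Imag w>0$.
The function
\begin{equation*}
H(R,\theta):=\theta^{-1}\Imag\phi(Re^{i\theta}),\qquad H(R,0):=\vartheta(R),
\end{equation*}
is real analytic on $(0,\infty)\times(-\pi,\pi)$ and even in $\theta$.
Its derivative in $R$ is $\Imag\vartheta(Re^{i\theta})/(R\theta)>0$, or $\vartheta'(R)>0$ if $\theta=0$.
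Moreover $H\to-n$ as $R\to0$, and $H\to\infty$ as $R\to\infty$.
Thus $H(\cdot,\theta)$ has a unique zero $R(\theta)$.
This zero is even in $\theta$, is smooth by the implicit function theorem, and satisfies $R(0)=z_0$.

Along the curve, $\phi$ is real and $-b'=\vartheta(w)(R'/R+i)$.
For $0<\theta<\pi$, divide by $\vartheta(w)$ and take imaginary parts.
The result is $b'=|\vartheta(w)|^2/\Imag\vartheta(w)>0$.

Let $J(w)$ be the function whose residue appears in \eqref{eq:curve}.
Because $\phi'(c_j)=0$, it is $e^{d\tau w}$ times a Laurent polynomial, and its only singularity is at zero.
We compute the residue on the contour formed by $w(\theta)$ for $|\theta|\le\pi-\delta$ and the short arc of the circle $|w|=R(\pi-\delta)$ that joins its endpoints.

On the curve, $\Imag\ell(w(\theta))=n\theta$, while $\ell(0)=0$.
Hence $R(\pi-\delta)\ge R_0$ for some $R_0>0$ and all $\delta\le\pi/4$.
The function $|wJ(w)|$ is bounded on the set where $|w|\ge R_0$ and $|\arg(-w)|\le\pi/4$.
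The arc therefore contributes $O(\delta)$.
By conjugation symmetry and the relation $\phi'(w)\,\dd w=-b'\,\dd\theta$, the rest of the contour contributes
\begin{equation*}
\frac1\pi\int_0^{\pi-\delta}e^{d\phi(w(\theta))}\,\Imag\frac{-1}{w(\theta)-c_j}\;b'(\theta)\,\dd\theta.
\end{equation*}
Letting $\delta\to0$ proves \eqref{eq:curve}.
\end{proof}

\subsection{From resolvents to operator concave functions}

\begin{proof}[Proof of Theorem~\protect\ref{thm:main}]
On $(0,\infty)\times(0,\pi)$, consider the nonzero positive measure
\begin{equation*}
\frac1\pi\sum_{j=1}^q\frac{\gamma_j\,\Imag w(\theta)\;b'(\theta)}{(z-c_j)^2\,|w(\theta)-c_j|^2}\,\dd z\,\dd\theta.
\end{equation*}
Let $\eta_\tau$ be its image under the map $(z,\theta)\mapsto\phi(z)-\phi(w(\theta))$, whose value is at least $b(\theta)>0$.
This measure depends measurably on $\tau$ and does not depend on $d$.
Proposition~\ref{prop:identity} and Lemma~\ref{lem:curve} give $z_0-m_d=\int e^{-sd}\eta_\tau(\dd s)$.
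Since $x/(x+\tau)=1-\tau/(x+\tau)$, equation \eqref{eq:MP} turns this into
\begin{equation}
\int\frac x{x+\tau}\,(\mu_d-\mu_\infty)(\dd x)=\frac\tau n\int_0^\infty e^{-sd}\,\eta_\tau(\dd s).
\label{eq:resolvent-laplace}
\end{equation}

Every continuous operator concave function on $[0,\infty)$ has the form \cite[Theorem~8.1]{HMPB}
\begin{equation}
f(x)=f_0(x)+\int_{(0,\infty)}\left(\frac x{x+\tau}-\frac x{1+\tau}\right)\beta(\dd\tau),
\label{eq:loewner}
\end{equation}
where $f_0$ is a polynomial of degree at most two and $\beta$ is a positive measure for which $(1+\tau)^{-2}$ is integrable.
Wick's formula gives
\begin{equation*}
\alpha_d(x)=\tr\Sigma,\qquad \alpha_d(x^2)=(\tr\Sigma)^2+n\tr\Sigma^2,
\end{equation*}
so $\mu_d-\mu_\infty$ annihilates polynomials of degree at most two.
The integrand in \eqref{eq:loewner} is bounded in absolute value by $(1+x)^2/(1+\tau)^2$.
Fubini's theorem and \eqref{eq:resolvent-laplace} now give \eqref{eq:main} with
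\begin{equation*}
\eta=\frac1n\int\tau\,\eta_\tau\;\beta(\dd\tau).
\end{equation*}
This measure vanishes only if $\beta=0$, in which case $f=f_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\protect\ref{cor:main}]
For these functions $\eta\ne0$, so \eqref{eq:main} is strictly positive.
The alternating sum equals $\int e^{-sd}(1-e^{-s})^{m+1}\eta(\dd s)>0$, and the case $m=0$ gives $\alpha_d(f)>\alpha_{d+1}(f)$.
\end{proof}

\section{Proof of Theorem~\protect\ref{thm:order}}
\label{sec:order}

We build $X_1$ and $X_k$ by adding Gaussian noise in stages, and compare the two evolutions of the singular values.
Their generators differ by a mixed second derivative.
The main work is to show that this derivative stays nonnegative.

\subsection{The two generators}

For an $n\times P$ matrix $Y$, put $r=\min(n,P)$ and $\nu=|n-P|$, and let $x(Y)\in[0,\infty)^r$ list the squared singular values of $Y$.
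If $G$ is a standard complex Gaussian matrix of the same size and $F$ is a symmetric polynomial, then
\begin{equation}
\E F\bigl(x(Y+\sqrt t\,G)\bigr)=(e^{tL}F)(x(Y)).
\label{eq:semigroup}
\end{equation}
Here $L=L_{r,\nu}$ is the radial part of the Laplacian, that is, the generator of the Laguerre process \cite{KO}:
\begin{equation*}
L=\sum_i\cB_i+\sum_{i<j}I_{ij},\qquad
\cB_i=x_i\partial_i^2+(\nu+1)\partial_i,\qquad
I_{ij}=2\,\frac{x_i\partial_i-x_j\partial_j}{x_i-x_j}.
\end{equation*}
The operator $L$ lowers degrees, so $e^{tL}F$ is a finite sum.
By \eqref{eq:semigroup}, $e^{tL}$ preserves nonnegativity on the orthant $[0,\infty)^r$.

Fix $k\ge2$.
An $nk\times Pk$ matrix with noise of variance $t/k$ has generator $L':=k^{-1}L_{rk,\nu k}$.
Arrange its $rk$ variables in $r$ groups $x_{i,1},\dots,x_{i,k}$, and let $\rho$ be the substitution that sets every variable in group $i$ equal to $x_i$.
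Thus $(\rho F)(x(Y))=F(x(Y\otimes I_k))$.

\begin{lemma}
\label{lem:duhamel}
For every symmetric polynomial $F$ in $rk$ variables,
\begin{equation}
e^{tL}\rho F-\rho\,e^{tL'}F
=(k^2-1)\int_0^te^{sL}\Bigl[\sum_{i=1}^rx_i\,\rho\,\partial_{i,1}\partial_{i,2}\,e^{(t-s)L'}F\Bigr]\dd s.
\label{eq:duhamel}
\end{equation}
\end{lemma}

\begin{proof}
Put $a=\rho\,\partial_{i,1}F$, $b=\rho\,\partial_{i,1}^2F$, and $c=\rho\,\partial_{i,1}\partial_{i,2}F$.
By symmetry,
\begin{equation*}
\cB_i\rho F=kx_ib+k(k-1)x_ic+k(\nu+1)a.
\end{equation*}
The terms of $\rho L'F$ that involve only group $i$ add up to
\begin{equation*}
x_ib+(k\nu+1)a+(k-1)\bigl(a+x_i(b-c)\bigr).
\end{equation*}
The difference between these two expressions is $(k^2-1)x_ic$.
The terms of $\rho L'F$ that couple groups $i$ and $j$ add up to $I_{ij}\rho F$.
Hence $L\rho F-\rho L'F=(k^2-1)\sum_ix_i\rho\,\partial_{i,1}\partial_{i,2}F$.
Integrating the derivative of $s\mapsto e^{sL}\rho\,e^{(t-s)L'}F$ gives \eqref{eq:duhamel}.
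\end{proof}

\subsection{Hook Schur polynomials and an invariant cone}

In this subsection $r\ge1$ and $\nu\ge0$ are arbitrary.
We use standard facts on Schur polynomials from \cite[Chapter~I]{Mac}.
Let $\cH_r$ be the span of $1$ and the Schur polynomials $s_{(a,1^b)}$ of hook shape in $r$ variables.
It contains all power sums.

The operator $L$ is the conjugate of $\sum_i\cB_i$ by the Vandermonde determinant, and $\cB_i$ maps $x_i^m$ to a multiple of $x_i^{m-1}$.
Hence $L$ sends a Schur polynomial to a combination of those obtained by removing one box.
In particular, $L\cH_r\subset\cH_r$.

For a polynomial $\chi$ in one variable, write
\begin{equation}
\chi[x,y]:=\frac{\chi(x)-\chi(y)}{x-y}=\int_0^1\chi'\bigl(y+s(x-y)\bigr)\,\dd s.
\label{eq:divided}
\end{equation}
In two variables, $s_{(a)}$ is the divided difference of $t^{a+1}$, and $s_{(a,1)}=s_{(a+1)}-x^{a+1}-y^{a+1}$.
A diagram contained in a hook is a hook.
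The branching rule therefore shows that, for $i\ne j$, every $F\in\cH_r$ can be written as
\begin{equation}
F=\psi(x_i)+\psi(x_j)+\chi[x_i,x_j],
\label{eq:hook}
\end{equation}
where the coefficients of the polynomials $\psi$ and $\chi$ depend only on the other variables.

Define $\cD F:=\partial_1^3(x_1\partial_1F)$ and $\cS F:=\partial_1\partial_2F$, and let
\begin{equation*}
\cK_r:=\{F\in\cH_r:\ \cD F\ge0\text{ and }\cS F\ge0\text{ on }[0,\infty)^r\}.
\end{equation*}
Conditions on $\cS$ are omitted when $r=1$.

\begin{lemma}
\label{lem:boundary}
Let $F\in\cK_r$ and $x\in[0,\infty)^r$.
If $\cD F(x)=0$, then $\cD LF(x)\ge0$.
If $\cS F(x)=0$, then $\cS LF(x)\ge0$.
\end{lemma}

\begin{proof}
\emph{Step 1: signs at a zero.}
Let $u$ be a polynomial that is nonnegative on the orthant and vanishes at $x$.
At this point $\partial_iu\ge0$ and $x_i\partial_iu=0$, and the Hessian in the variables with $x_i>0$ is positive semidefinite.
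In particular, $\cB_iu(x)\ge0$.
Let $u^{ij}$ denote $u$ with $x_i$ and $x_j$ exchanged, and set
\begin{equation*}
T_{ij}u:=I_{ij}u+2x_j\frac{u^{ij}-u}{(x_i-x_j)^2}
=2\partial_iu+2x_j\frac{u^{ij}-u+(x_i-x_j)(\partial_i-\partial_j)u}{(x_i-x_j)^2}.
\end{equation*}
The second form shows that $T_{ij}u$ is a polynomial.
Its value at $x$ is $2x_ju^{ij}/(x_i-x_j)^2$ if $x_i\ne x_j$, and $2\partial_iu+x_j(\partial_i-\partial_j)^2u$ if $x_i=x_j$.
In both cases $T_{ij}u(x)\ge0$.
If $u$ is symmetric in $x_i$ and $x_j$, then $T_{ij}u=I_{ij}u$.

\emph{Step 2: the operator $\cD$.}
Let $u=\cD F$ vanish at $x$.
Put $h(t):=t\,\partial_1F(t,x_2,\dots,x_r)$, so that $h'''(t)=u(t,x_2,\dots,x_r)$.
Fix $j\ge2$ and use \eqref{eq:hook} for the pair $(1,j)$.
Displaying only these two variables, symmetry gives $h(x_j)=x_j\partial_jF(x_j,x_j)$.
Differentiating \eqref{eq:hook} gives
\begin{equation*}
2\,\frac{\partial_jF(x_1,x_j)-\partial_jF(x_j,x_j)}{x_1-x_j}
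=\partial_j^2\chi[x_1,x_j]=\partial_j^2F-\psi''(x_j).
\end{equation*}
Hence $I_{1j}F=2h[x_1,x_j]-x_j\partial_j^2F+x_j\psi''(x_j)$.
The middle term cancels the second order part of $\cB_jF$, and the last term does not depend on $x_1$.
Since $\cB_1F=h'(x_1)+\nu h[x_1,0]$, we obtain
\begin{align*}
\cD LF={}&x_1\partial_1^2u+3\partial_1u+(\nu+1)\sum_{j\ge2}\partial_ju+\sum_{2\le j<l}I_{jl}u\\
&+\nu\,\cD h[x_1,0]+2\sum_{j\ge2}\cD h[x_1,x_j].
\end{align*}
The first line is nonnegative at $x$ by Step 1.
For the second line, let $y\ge0$.
By \eqref{eq:divided},
\begin{equation}
\cD h[x_1,y]=\int_0^1\bigl(x_1s^4h^{(5)}+3s^3h^{(4)}\bigr)\bigl(y+s(x_1-y)\bigr)\,\dd s.
\label{eq:D-divided}
\end{equation}
If $y=x_1$, this is $\frac15x_1\partial_1^2u+\frac34\partial_1u\ge0$.
If $y\ne x_1$, integrate by parts and use $h'''(x_1)=x_1h^{(4)}(x_1)=0$.
The result is
\begin{equation*}
\frac{3x_1+9y}{(x_1-y)^2}\int_0^1s^2h'''\bigl(y+s(x_1-y)\bigr)\,\dd s\ge0.
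\end{equation*}

\emph{Step 3: the operator $\cS$.}
Now let $u=\cS F$ vanish at $x$.
The symmetry of $F$ implies $\partial_iI_{ij}F=T_{ij}\partial_iF$.
Therefore
\begin{equation*}
\cS LF=\cS(\cB_1+\cB_2+I_{12})F+\sum_{j\ge3}(\cB_j+T_{1j}+T_{2j})u+\sum_{3\le j<l}I_{jl}u.
\end{equation*}
The two sums are nonnegative at $x$ by Step 1.
For the first term, freeze $x_3,\dots,x_r$ and use \eqref{eq:hook} for the pair $(1,2)$.
Writing $\cB=t\partial_t^2+(\nu+1)\partial_t$, we have
\begin{equation*}
(\cB_1+\cB_2+I_{12})F=\cB\psi(x_1)+\cB\psi(x_2)+\omega[x_1,x_2],
\qquad \omega:=\cB\chi+2t\psi'.
\end{equation*}
By \eqref{eq:divided},
\begin{equation}
u=\cS\chi[x_1,x_2]=\int_0^1s(1-s)\,\chi'''\bigl(x_2+s(x_1-x_2)\bigr)\,\dd s,
\label{eq:S-divided}
\end{equation}
and $\cS\omega[x_1,x_2]$ is given by the same integral with $\omega$ in place of $\chi$.
Since $u\ge0$ on the diagonal, $\chi'''\ge0$ on $[0,\infty)$.
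Since $u(x)=0$, every $t$ in the closed segment between $x_1$ and $x_2$ is a zero of $\chi'''$.
At such a point, $\chi^{(4)}(t)\ge0$ and $t\chi^{(5)}(t)\ge0$.
Formula \eqref{eq:D-divided}, applied to $\chi$, gives
\begin{equation*}
\cD F(t,t,x_3,\dots,x_r)=(t\psi')'''+\tfrac15t\chi^{(5)}+\tfrac34\chi^{(4)}.
\end{equation*}
Consequently, on this segment,
\begin{align*}
\omega'''&=t\chi^{(5)}+(\nu+4)\chi^{(4)}+2(t\psi')'''\\
&=2\,\cD F(t,t,x_3,\dots,x_r)+\tfrac35t\chi^{(5)}+\bigl(\nu+\tfrac52\bigr)\chi^{(4)}\ge0.
\end{align*}
Thus $\cS\omega[x_1,x_2]\ge0$, as required.
\end{proof}

\begin{lemma}
\label{lem:cone}
For every $t\ge0$, we have $e^{tL}\cK_r\subset\cK_r$.
\end{lemma}

\begin{proof}
Let $F\in\cK_r$, choose $m>\max(3,\deg F)$, and put $Q:=s_{(2)}+s_{(3)}+s_{(m)}\in\cH_r$.
The polynomial $s_{(m)}$ is the sum of all monomials of degree $m$.
Hence, for some $c>0$, the bounds $\cD Q\ge c(1+|x|)^{m-3}$ and $\cS Q\ge c(1+|x|)^{m-2}$ hold on the orthant.
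Since $\deg LQ<m$, there is a constant $C$ for which $\cD(CQ-LQ)$ and $\cS(CQ-LQ)$ are strictly positive there.

For $\varepsilon>0$, put $F_t:=e^{tL}F+\varepsilon e^{Ct}Q\in\cH_r$.
The functions $\cD F_t$ and $\cS F_t$ are strictly positive at $t=0$.
On each bounded time interval they are strictly positive outside a fixed compact set, by comparison of degrees.
If either ever vanishes, there is therefore a first time $t>0$ at which one of them vanishes at some point.
At that time $F_t\in\cK_r$, and the time derivative of the vanishing function is nonpositive at that point.
But
\begin{equation*}
\partial_tF_t=LF_t+\varepsilon e^{Ct}(CQ-LQ),
\end{equation*}
so Lemma~\ref{lem:boundary} makes this derivative strictly positive.
This contradiction shows that $F_t\in\cK_r$ for all $t$.
Now let $\varepsilon\to0$.
\end{proof}

\subsection{Proof that (i) implies (ii)}

It suffices to prove $\alpha_1(f)\ge\alpha_k(f)$ for $k\ge2$.
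Applied to the data $(M\otimes I_d,\Sigma\otimes I_d/d)$, this gives $\alpha_d(f)\ge\alpha_{kd}(f)$.
Letting $k\to\infty$ then gives the comparison with $\alpha_\infty(f)$ in every dimension.

\emph{Step 1: polynomials.}
Let $f$ be a polynomial satisfying (i), and assume without loss of generality that $f(0)=0$.
Lemmas~\ref{lem:duhamel} and~\ref{lem:cone} give
\begin{equation}
e^{tL}\rho F\ge\rho\,e^{tL'}F\quad\text{on }[0,\infty)^r,\qquad F\in\cK_{rk},\quad t\ge0.
\label{eq:one-stage}
\end{equation}
After a unitary change of basis, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$.
Let $p_0$ be the multiplicity of $\lambda_1$.
By \eqref{eq:mean}, $M$ vanishes outside its first $p_0$ columns.
Set $\lambda_{p+1}=0$ and $t_P=\lambda_P-\lambda_{P+1}$.

Start from the first $p_0$ columns of $M$.
At stage $P=p_0,\dots,p$, add independent noise of variance $t_P$ to every entry of the current $n\times P$ matrix, call the result $Y_P$, and append a zero column if $P<p$.
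Then $Y_p$ has the law of $X_1$.
The same procedure produces $X_k$ if we start from $M\otimes I_k$, use variances $t_P/k$, and append $k$ columns at a time.

Let $r=\min(n,P)$, $L$, and $L'$ refer to stage $P$.
We define polynomials $F_P$ in $rk$ variables by downward recursion, starting from $F_p:=k^{-1}\sum_{i,a}f(x_{i,a})$.
Put $\widetilde F_P:=e^{t_PL'}F_P$.
If $P>n$, let $F_{P-1}=\widetilde F_P$.
If $P\le n$, obtain $F_{P-1}$ from $\widetilde F_P$ by setting $k$ variables equal to zero.
In both cases, this is the effect of appending zero columns.

By (i), $F_p$ lies in the cone.
Both steps of the recursion preserve the cones, so \eqref{eq:one-stage} applies to every $F_P$.
Together with \eqref{eq:semigroup}, it gives
\begin{align*}
\E\tr f(W_1)&=\E\,\rho F_p(x(Y_p))\ge\E\,\rho F_{p-1}(x(Y_{p-1}))\ge\cdots\\
&\ge\E\,\rho F_{p_0}(x(Y_{p_0}))\ge\rho\widetilde F_{p_0}(x(M)),
\end{align*}
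where $M$ is identified with its first $p_0$ columns.
The last expression is $\widetilde F_{p_0}(x(M\otimes I_k))$.
Applying \eqref{eq:semigroup} to the larger matrices identifies it with $k^{-1}\E\tr f(W_k)$.
Thus $\alpha_1(f)\ge\alpha_k(f)$.

\emph{Step 2: functions that are smooth at zero.}
Step 1, applied to $\pm x$ and $\pm x^2$, shows that $\mu_1-\mu_k$ annihilates polynomials of degree at most two.
For $t\ge0$, set
\begin{equation*}
f_t(x):=\int_0^x\frac{(y-t)_+^2}{2y}\,\dd y,\qquad \kappa(t):=\int f_t\,\dd(\mu_1-\mu_k).
\end{equation*}
The function $\kappa$ is continuous and decays exponentially, because $0\le f_t(x)\le x^2\mathbf 1_{x>t}$.
Let $f\in C^4[0,\infty)$ have polynomial growth and satisfy (i), and put $h=xf'$.
Taylor's formula for $h$ shows that $f-\int_0^\infty h'''(t)f_t\,\dd t$ is a polynomial of degree at most two.
Tonelli's theorem, applied to $\mu_1$ and $\mu_k$ separately, gives
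\begin{equation}
\alpha_1(f)-\alpha_k(f)=\int_0^\infty h'''(t)\,\kappa(t)\,\dd t.
\label{eq:peano}
\end{equation}
By Step 1, $\int g^2\kappa\,\dd t\ge0$ for every real polynomial $g$.
Polynomials are dense in $L^2(|\kappa|\,\dd t)$, since this measure has an exponential moment.
Approximating the indicator of $\{\kappa<0\}$ shows that $\kappa\ge0$.
Hence \eqref{eq:peano} is nonnegative.

\emph{Step 3: the general case.}
Condition (i) says that $x^3f'''$ is nondecreasing.
If $f'''$ were negative somewhere, then $f'''\le-c/x^3$ near zero for some $c>0$.
Three integrations would make $f$ unbounded near zero.
So $f'''\ge0$, and with $y=x+\varepsilon$,
\begin{equation*}
xf^{(4)}(y)+3f'''(y)=\frac xy\bigl(yf^{(4)}(y)+3f'''(y)\bigr)+\frac{3\varepsilon}yf'''(y)\ge0.
\end{equation*}
Step 2 therefore applies to $f(\cdot+\varepsilon)$.
Dominated convergence as $\varepsilon\to0$ completes the argument.

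\subsection{Proof that (ii) implies (i)}

Fix $x>0$ and take $n=p=1$, $M=\sqrt x$, $\Sigma=t$, and $k=2$.
First let $f$ be a polynomial, and put $h(y)=yf'(y)$ and $F=\frac12(f(x_1)+f(x_2))$.
Then $\cS F=0$ and $\cS L'F=\frac12\cS h[x_1,x_2]$.
By \eqref{eq:S-divided}, the latter equals $h'''(x)/12$ at $(x,x)$.
Formula \eqref{eq:duhamel} now gives
\begin{equation}
\alpha_1(f)-\alpha_2(f)=\frac{t^2}8\,x\,h'''(x)+o(t^2),\qquad t\to0.
\label{eq:small-noise}
\end{equation}
For $d=1,2$ we have $\E\|W_d-x\|^m=O(t^{m/2})$ for every $m\ge1$.
Replacing a general $f$ by its Taylor polynomial of degree four at $x$ therefore changes the left side by $o(t^2)$.
So \eqref{eq:small-noise} holds for every $f$ in the theorem, and (ii) forces $h'''(x)\ge0$.
\qed

\section{The hypotheses of Theorem~\protect\ref{thm:main}}
\label{sec:limits}

Both counterexamples below use the operator concave function $f(x)=x/(x+\tau)$.

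\subsection{Nonzero mean}

Here $(xf')'''=6\tau(3\tau-x)/(x+\tau)^5$, which is negative for $x>3\tau$.
By \eqref{eq:small-noise}, $\alpha_1(f)<\alpha_2(f)$ when $n=p=1$, $M^2>3\tau$, and $\Sigma$ is small.
Thus the assumption $M=0$ cannot be dropped.

\subsection{Real entries}

Let $G_d$ be a real standard Gaussian $d\times d$ matrix, and let $\varrho_d$ be the mean density of the singular values of $G_d/\sqrt d$.
For $d=2$, the singular values of $G_2$ have joint density $\frac12|s_1^2-s_2^2|e^{-(s_1^2+s_2^2)/2}$ on $(0,\infty)^2$.
For $d=\infty$, the density is the quarter circle $\pi^{-1}\sqrt{4-s^2}$.
It follows that
\begin{equation*}
\varrho_2(0)=\frac{\sqrt\pi}2>\varrho_1(0)=\sqrt{\frac2\pi}>\varrho_\infty(0)=\frac2\pi.
\end{equation*}
In each of these three cases, $1-\alpha_d(f)\sim\frac\pi2\varrho_d(0)\sqrt\tau$ as $\tau\to0$.
For small $\tau$ we conclude that $\alpha_2(f)<\alpha_1(f)<\alpha_\infty(f)$.
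The real sequence is therefore not monotone in either direction, although the real average singular value is \cite{HutII}.

\end{document}
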